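# Fixed Parameters Do Not Beat Treewidth: Near-optimal Lower Bounds for Inference in Every Sparse Pairwise Markov Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The junction-tree algorithm performs exact inference in time exponential in the treewidth. Known lower bounds for inference on a given graph let an adversary choose the parameters and, for a fixed alphabet, are exponential only in a small power of the treewidth. A trained model, however, has fixed parameters, which a compiler may exploit, and only the evidence varies. We show that on sparse graphs no choice of positive pairwise parameters helps much. In *every* strictly positive pairwise Markov network of bounded degree and treewidth $k$, computing posterior marginals under soft evidence is as hard as counting the solutions of 3-CNF formulas with $k/\mathrm{polylog}\,k$ clauses. Under the non-uniform exponential-time hypothesis, every such network therefore needs circuits of size $2^{k/\mathrm{polylog}\,k}$, however long it is compiled. For fixed alphabets, this matches the junction-tree algorithm up to a polylogarithmic factor in the exponent.

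## 1 Introduction

Markov networks are a standard model for dependent variables in vision, language processing, and statistical physics. They are typically trained once and queried many times. Each query supplies a likelihood for every variable and asks for posterior marginals. This task is hard in general (Cooper, 1990). On a graph of treewidth $k$ with $q$ states per variable, the junction-tree algorithm solves it in $q^{k+1}$ times polynomially many steps (Lauritzen and Spiegelhalter, 1988).

Chandrasekaran, Srebro, and Harsha (2008) asked how the cost of inference grows with $k$ on the *easiest* graph of treewidth $k$. Their lower bound leaves two gaps. First, it embeds a hard instance in a grid minor, and this method cannot give more than $2^{O(\sqrt k)}$. Secondly, it only concerns algorithms that must work for all parameters. Compilation methods instead specialize to one model, and they do handle some models of large treewidth by exploiting zeros and tied parameters (Darwiche, 2003; Chavira and Darwiche, 2005). This raises the question of the easiest *model* of treewidth $k$.

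**Present work** We answer this question for strictly positive pairwise networks of bounded degree, up to a polylogarithmic factor in the exponent. Every such network, over any finite alphabets, can be made to count the solutions of formulas with $k/\mathrm{polylog}\,k$ clauses by changing only the evidence. The interactions may be tied, ferromagnetic, or arbitrarily weak.

The proof has two independent parts, see Figure 1. The algebraic part shows that evidence can overwrite the parameters on a subnetwork of almost full treewidth. The combinatorial part shows that every graph of treewidth $k$ contains every cubic graph with $k/\mathrm{polylog}\,k$ vertices as a minor, once edges may cross through a fixed planar gadget.

$$
\#\text{3-SAT}\ \longrightarrow\ \text{matching sums on a universal graph}\ \xrightarrow{\text{Theorem 6}}\ \text{matching sums inside }P\ \xrightarrow{\text{Theorem 5}}\ \text{queries to }P
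$$

*Figure 1: Overview of the reduction to a fixed network $P$.*

### 1.1 Related work

**Lower bounds for a given graph** Suppose that treewidth $O(g^r)$ forces a $g\times g$ grid minor. Chandrasekaran et al. (2008, Theorem 5.1) then obtain the bound $2^{\Omega(k^{1/(2r)})}$ for binary variables and adversarial parameters, under the non-uniform exponential-time hypothesis. One can take $r=9+o(1)$ (Chuzhoy and Tan, 2021), and a recent preprint gives $r=6+o(1)$ (Hajiaghayi, 2026). However, $r$ cannot be smaller than $2$ (Robertson et al., 1994). Aboulker et al. (2019) similarly use grids with crossing gadgets to study marginal polytopes. Marx (2010) and Kwisthout et al. (2010) reach the exponent $k/\log k$, but need unbounded alphabets and adversarial parameters.

**Fixed interactions** Bulatov and Grohe (2005) classify the complexity of partition functions for a fixed interaction matrix and an adversarial graph. Closer to our setting, Amarilli and Monet (2022) show that weighted counting of matchings is #P-hard on every constructible family of unbounded treewidth. Like us, they compensate for long paths by choosing weights. Korhonen (2021) proves bounds exponential in treewidth for weighted independent set on every bounded-degree graph, in the restricted model of tropical circuits.

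**Techniques** Our passage to induced subgraphs follows Korhonen (2023). The gadgets use Fisher's (1966) triangles, changes of basis (Valiant, 2008), and the XOR crossover (McColl, 1981). We also use a rational version of the fact that entangled three-qubit states degenerate to the W state (Dür et al., 2000).

For routing, we adopt the plan of Rao and Zhou (2010), who split a highly connected graph into copies and play the cut-matching game. Contracting well-linked clusters to reach high connectivity comes from Andrews (2010) and Chuzhoy (2012), whose routings allow congestion. Routing by random walks and by the local lemma goes back to Broder et al. (1994) and Leighton et al. (1998).

## 2 Preliminaries

Logarithms have base two.

**Graphs** We write $\mathrm{tw}(G)$ for the treewidth of $G$ and $\partial S$ for the set of edges leaving a vertex set $S$. A graph is *subcubic* if its maximum degree is at most three. A *model* of a minor consists of disjoint connected *branch sets* with the required adjacencies. If a subcubic graph is a minor of $G$, then a subdivision of it is a subgraph of $G$.

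**Markov networks** A *network* $P$ on an $n$-vertex graph $G$ has a finite state space for each vertex and strictly positive rational potentials $\psi_v$ and $\psi_{uv}$. We require each matrix $\psi_{uv}$ to have rank at least two. This loses nothing, since a matrix of rank one can be absorbed into the vertex potentials. Thus $G$ is the conditional-dependence graph of the distribution. The bit size of $P$ is $\|P\|$.

*Evidence* $h$ assigns a positive rational function $h_v$ to the states of each vertex $v$. We set
$$
Z(h)=\sum_x\prod_v h_v(x_v)\psi_v(x_v)\prod_{uv}\psi_{uv}(x_u,x_v).
$$
The posterior $P(\cdot\mid h)$ is proportional to the summand. A *query* $(h,v,a)$ asks for the rational number $P(x_v=a\mid h)$. *Signed evidence* may take arbitrary rational values. It occurs in proofs, but never in queries.

**Spin sums and matching sums** Let $K$ be a multigraph without isolated vertices. Let $A$ assign a rational $2\times2$ matrix, indexed by $\{0,1\}$, to each edge $e$. We regard $e$ as an ordered pair of half-edges $e^-,e^+$ and define
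$$
\mathrm{Sp}(K,A)=\sum_{x\in\{0,1\}^{V(K)}}\prod_{e=uv}A_e(x_u,x_v),\qquad
\mathrm{Ma}(K,A)=\sum_\sigma\prod_e A_e\big(\sigma(e^-),\sigma(e^+)\big).
$$
Here $\sigma$ ranges over the $0/1$-labelings of the half-edges with exactly one $1$ at each vertex.

**Layouts** A *gadget* $X$ is a subcubic graph drawn in a disc without crossings, with four half-edges that reach the boundary in the cyclic order $1,2,3,4$. These half-edges count toward the degrees. To *cross* two edges $ab$ and $cd$, we delete them and insert a copy of $X$, joining $1,3$ to $a,b$ and $2,4$ to $c,d$. An *$X$-layout* of $H$ arises from a subdivision of $H$ by crossing disjoint pairs of edges.

### 2.1 Tools

We use the following known results.

- **(F1)** A graph of treewidth $k$ has a subcubic topological minor with $O(k^4\log^8k)$ vertices and treewidth $\Omega(k/\mathrm{polylog}\,k)$ (Chekuri and Chuzhoy, 2015).
- **(F2)** Treewidth $g^{O(1)}$ forces a $g\times g$ grid minor (Chekuri and Chuzhoy, 2016).
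- **(F3)** A graph of treewidth $k$ has a set $T$ of at least $k/4$ vertices with $|\partial S|\ge\min(|T\cap S|,|T\setminus S|)$ for all $S$. Moreover, for all nonnegative vertex weights, one can delete at most $k+1$ vertices so that each component has at most half of the total weight (see Reed, 1997).
- **(F4)** Let $R$ be a set of $z$ vertices, $1\le z\le g$, in a graph with a model of a square grid of side at least $(z+1)(g+2z)$. Suppose that no separation of order less than $z$ has $R$ on one side and a whole row of the model on the other. Then there is a model of the $g\times g$ grid in which each of the first $z$ branch sets of the first column contains a vertex of $R$ (Marx et al., 2017, statement 2.1).
- **(F5)** For even $t$, there is an adaptive randomized strategy that proposes $O(\log^2t)$ bisections of $t$ points with the following property. If each bisection is answered by a perfect matching across it, then with positive probability the union of the matchings satisfies $|\partial S|\ge|S|/2$ for all $|S|\le t/2$ (Khandekar et al., 2009).
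- **(F6)** If all cuts of a weighted graph on at most $n$ vertices have weight at least $w>0$, then for each integer $j\geq1$, at most $n^{2j}$ cuts have weight at most $jw$ (Karger and Stein, 1996).
- **(F7)** A lazy reversible Markov chain of conductance $\Phi$ has spectral gap at least $\Phi^2/2$ (Sinclair and Jerrum, 1989). If every nonempty subset of a set $R$ is left in one stationary step with probability at least $\Phi$, then the chain killed outside $R$ has spectral radius at most $1-\Phi^2/2$ (Chung, 2007).
- **(F8)** For a power of two $N$, the Beneš graph has $N$ inputs, $N$ outputs, and $O(N\log N)$ edges. Every bijection from inputs to outputs is realized by vertex-disjoint paths, computable in polynomial time (see Leighton, 1992).

Besides the usual Chernoff and Hoeffding bounds, we use that a sum $Y$ of independent variables in $[0,s]$ satisfies
$$
\Pr[Y\ge y]\le2^{-y/s}\qquad\text{for }y\ge6\,\mathbb EY. \tag{1}
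$$
We also need two standard lemmas.

**Lemma 1.** Consider a rooted tree with at most two children per vertex, vertex weights in $[0,w]$, and total weight at least $w>0$. It can be partitioned into connected parts of weight between $w$ and $4w$.

*Proof.* Repeatedly detach a lowest subtree of weight at least $w$. It has weight at most $3w$. Add the final remainder, whose weight is less than $w$, to an adjacent part. ∎

**Lemma 2.** Let $Y_1,Y_2,\dots$ be finitely many random subsets of a finite set, each of size at most $s$. If $\sum_i\Pr[x\in Y_i]\le1/(8s)$ for all $x$, then the $Y_i$ have pairwise disjoint outcomes.

*Proof.* Draw the sets independently. Introduce a bad event for each pair of indices and each intersecting pair of outcomes. The events involving a given index have total probability at most $1/8$. Hence, the events sharing an index with a given event have total probability at most $1/4$. The asymmetric local lemma applies, with each event weighted by twice its probability. ∎

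## 3 The complexity of a fixed network

The following is our main result.

**Theorem 3.** There is a polynomial-time oracle algorithm with the following property. For every $d$, there are $c$ and $k_0$ such that every network $P$ of maximum degree at most $d$ and treewidth $k\ge k_0$ has an advice string of length $\|P\|^{O(1)}$. Given $P$ and this string, the algorithm counts the solutions of any 3-CNF formula with at most $k/\log^ck$ clauses by making queries to $P$.

The advice depends only on $P$. The queries have at most $\|P\|^{a}$ bits for an absolute constant $a\ge1$. Let $\mathrm{cost}(P)$ be the smallest size, including input gates, of a Boolean circuit that answers all queries of this length. The circuit may depend on $P$ in any way, so compilation is free.

We take the *non-uniform exponential-time hypothesis* in the following form (cf. Impagliazzo et al., 2001; Chandrasekaran et al., 2008). For some $\delta>0$ and all large $m$, circuits deciding 3-SAT with $m$ clauses have size at least $2^{\delta m}$.

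**Corollary 4.** Assume the non-uniform exponential-time hypothesis. For every $d$, there is a $c$ such that every network $P$ of maximum degree at most $d$ and sufficiently large treewidth $k$ satisfies
$$
2^{k/\log^ck}\le\mathrm{cost}(P)\le q^{k+1}\|P\|^{O(1)},
$$
where $q$ is the largest number of states.

By (F1), every graph of treewidth $k$ has a subcubic subgraph of treewidth $k/\mathrm{polylog}\,k$. Hence, Corollary 4 also answers the question of Chandrasekaran et al. (2008) up to a polylogarithmic factor in the exponent, with no restriction on degrees.

Sparsity, positivity, and exactness cannot simply be dropped.

- The Ising model with equal couplings on a complete graph has treewidth $n-1$. Its interaction term depends only on $\sum_vx_v$, so $Z(h)$ is computable in polynomial time.
- If zeros are allowed, equality potentials make inference trivial on every graph.
- For sufficiently weak interactions and bounded degree, Gibbs sampling mixes rapidly under all evidence, so marginals are easy to approximate.

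Theorem 3 rests on two results, proved in Sections 4 and 5. The first turns evidence into arbitrary edge matrices.

**Theorem 5.** For every $d$, there are $c$ and $k_0$ with the following property. Let $P$ be an $n$-vertex network of maximum degree at most $d$ and treewidth $k\ge k_0$. Then there is a cubic multigraph $K$ with at most $n$ vertices and $\mathrm{tw}(K)\ge k/\log^ck$ such that, for all $A$, the sum $\mathrm{Ma}(K,A)$ is computable in polynomial time from values of $Z$ at signed evidence. The computation uses polynomial advice depending only on $P$.

The second replaces the grid-minor theorem.

**Theorem 6.** For every gadget $X$, there are $c$ and $k_0$ with the following property. Let $\mathrm{tw}(G)=k\ge k_0$, and let $H$ be a cubic graph with at most $k/\log^ck$ vertices. Then some $X$-layout of $H$ is a minor of $G$.

### 3.1 Proofs of Theorem 3 and Corollary 4

**From formulas to spin sums** Fix $m$. Take a path of $3m$ *occurrence vertices* and join them to distinct inputs of a Beneš graph. Add $m$ *clause vertices*, each adjacent to three private outputs.

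Given a formula with $m$ clauses, list its literal occurrences along the path, grouped by variable. By (F8), route each occurrence to its slot in its clause. Put the identity matrix on the routed edges and on the path edges within a group. On the edge between a clause vertex with spin $z$ and one of its slots, put weight $1$ if $z=0$ or the literal is false, and weight $0$ otherwise. Multiply one of these three matrices by $(-1)^z$. All other edges get the all-ones matrix.

Summing over $z$ gives the indicator that the clause is satisfied. Thus the spin sum is the number of solutions times a known power of two. Shorter formulas are padded by repeating a clause.

Our graph is a minor of a cubic graph $H_m$ with $O(m\log m)$ vertices. Spin sums lift from minors, up to a known power of two, by putting identities on contracted edges and all-ones matrices on deleted edges. It therefore suffices to compute spin sums on $H_m$.

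**From spin sums to matching sums** Let $H_m^\triangle$ arise by replacing each vertex of $H_m$ with a triangle, and put identities on the triangle edges. In a matching sum, a triangle with outer labels $\sigma_1,\sigma_2,\sigma_3$ contributes
$$
\mathbf 1[\sigma_1+\sigma_2+\sigma_3\text{ is odd}]=\tfrac12\sum_{x\in\{0,1\}}(-1)^{x(1+\sigma_1+\sigma_2+\sigma_3)}.
$$
This is a spin $x$ with an invertible matrix on each of its three legs. Cancelling these matrices on the outer edges turns a spin sum on $H_m$ into a matching sum on $H_m^\triangle$.

**Crossings** Take the hexagon $a,p_1,b,p_3,c,p_2$ with the chord $p_1c$, and attach half-edges at $a,b,p_3,p_2$. Put the matrix $((-1)^{xy})$ on all seven edges and on the half-edges at $p_3$ and $p_2$. Denote the values at the outer ends of these two half-edges by $a'$ and $b'$.

Summing over $p_1,p_2,p_3$ enforces $c=a\oplus b$, $b'=a\oplus c$, and $a'=b\oplus c$. Hence, the gadget contributes $8\cdot\mathbf 1[a'=a,\ b'=b]$. Let $X$ be this gadget with its vertices replaced by triangles. As above, in a matching sum it acts as two independent wires, up to invertible matrices that we cancel on the incident edges.

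**Subdivisions and subgraphs** A vertex of degree two contributes the matrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ to a matching sum, which we cancel on an incident edge. To pass from a subgraph to its host, force the labels of every unused edge by a matrix with a single entry $1$. We force $0$ at used vertices and exactly one $1$ at each unused vertex.

Now take $K$ from Theorem 5. By Theorem 6, for some $m\ge k/\mathrm{polylog}\,k$, it contains a subdivision of an $X$-layout of $H_m^\triangle$. We add this subgraph to the advice. The number of solutions of any formula with $m$ clauses can then be read off a matching sum on $K$, and hence off values of $Z$ at signed evidence.

**From signed evidence to queries** For signed $h$, the function $t\mapsto Z(h+t\mathbf 1)$ is a polynomial of degree at most $n$. We interpolate it at $n+1$ consecutive integers for which $h+t\mathbf 1$ is positive.

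For positive $h$, let $h^i$ agree with $h$ on the vertices $v_1,\dots,v_i$ and equal $1$ elsewhere. Then
$$
Z(h^i)=Z(h^{i-1})\sum_a h_{v_i}(a)\,P(x_{v_i}=a\mid h^{i-1}).
$$
With $Z(\mathbf 1)$ in the advice, this computes $Z(h)$ from queries and proves Theorem 3. ∎

For Corollary 4, substitute the optimal circuit for the oracle. Since $\mathrm{cost}(P)\ge\|P\|$, this gives a circuit of size $\mathrm{cost}(P)^{O(1)}$ for 3-SAT with $k/\mathrm{polylog}\,k$ clauses. The upper bound is the junction-tree algorithm. ∎

## 4 Overwriting parameters with evidence

Here, we prove Theorem 5. Evidence can remove a vertex by fixing its state, but it cannot remove an edge. We therefore begin with a suitable induced subgraph. Assume $d\ge3$.

**Lemma 7.** The graph $G$ of $P$ has an induced subgraph $F$ of the following form. It arises from a cubic multigraph $K$ of treewidth $k/\log^{O_d(1)}k$ by replacing some vertices with triangles and each edge with a path that has at least $25$ interior vertices.

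*Proof.* A *tripod* is a tree with at most three leaves, or a triangle with a possibly empty path attached at each corner. A minimal connected induced subgraph containing at most three marked vertices is a tripod. Indeed, by minimality, each vertex of a block is marked or separates the block from a marked vertex, and these marked vertices are distinct. Hence, blocks have at most three vertices. If there is no triangle, we have a tree whose leaves are marked. Otherwise, each corner leads to exactly one marked vertex, along a path by minimality.

Partition $V(G)$ into at most $d^{61}$ classes such that vertices in the same class have distance more than $60$. Start with $F=G$ and process the classes in turn, as follows.

The balls of radius $30$ in $F$ around the surviving vertices of the class are disjoint. Contract them, which decreases $\mathrm{tw}+1$ by a factor of at most $d^{31}$. By (F1), the contracted graph has a subcubic subgraph whose treewidth is smaller by at most a polylogarithmic factor. In each ball, mark the ends of the at most three edges used by this subgraph. Keep a minimal connected set containing the marks, and delete the rest of the ball.

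The new $F$ has the subcubic subgraph as a minor. Moreover, the ball of radius $30$ around each surviving vertex of the class is now an induced subgraph of a tripod. Later deletions preserve this property, so in the end it holds for all vertices.

Finally, pass to a minimal induced subgraph of the same treewidth. It is connected and has neither a vertex of degree at most one nor a vertex of degree two in a triangle. By the tripod property, it is subcubic, its triangles are disjoint, and every path or cycle that starts and ends at vertices of degree three, with interior vertices of degree two, is a triangle edge or has at least $25$ interior vertices. Contracting the triangles and suppressing the vertices of degree two yields $K$, at a constant-factor loss in treewidth. ∎

We call the triangles and the remaining vertices of degree three *junctions*. Fix the state of every vertex outside $F$ by signed evidence. This produces a positive constant and positive vertex factors on $F$, which we divide out together with the $\psi_v$. We are left with the edge potentials of $F$ and arbitrary rational vertex weights.

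### 4.1 Paths

We repeatedly use the following observation.

**Observation 8.** For two nonconstant functions $f,g$ on the same set, there is a pair of points on which both differ.

Indeed, take $u,v$ with $f(u)\ne f(v)$. If $g(u)=g(v)$, take $w$ with $g(w)\ne g(u)$ and pair it with $u$ or $v$.

Consider a path $v_0,v_1,\dots,v_{j+1}$ between junctions. We choose two states of each $v_i$ such that all induced $2\times2$ potentials are invertible. Start with two states of $v_0$ whose rows in $\psi_{v_0v_1}$ are not proportional. The ratio of these rows is a nonconstant function of the state of $v_1$. So is the proportionality class of that state's row in $\psi_{v_1v_2}$. Choose two states of $v_1$ on which both functions differ, and continue. At $v_{j+1}$, only the ratio has to differ.

We restrict the interior vertices $v_1,\dots,v_j$ to the chosen states, renamed $0$ and $1$. The junctions keep all their states. The interior of the path then contributes a matrix
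$$
D_1M_1D_2\cdots M_{j-1}D_j, \tag{2}
$$
where the $M_i$ are fixed, positive, and invertible, and the diagonal matrices $D_i$ are ours to choose.

**Lemma 9.** If $j\ge25$, then every rational $2\times2$ matrix has the form (2), with rational $D_i$ computable in polynomial time.

*Proof.* For a positive matrix $M$, let $\chi(M)=M_{00}M_{11}/(M_{01}M_{10})$. Then $M$ is invertible if and only if $\chi(M)\neq1$.

Consider three consecutive matrices $M_1,M_2,M_3$, and let $N=M_1\,\mathrm{diag}(1,s)\,M_2$. The function $s\mapsto\chi(N)$ is rational of degree at most two. It equals $1$ at $s=0$ and differs from $1$ for $s>0$. Hence, it takes each value at most twice, and some $s\in\{1,\dots,5\}$ gives $\chi(N)\ne\chi(M_3)^{\pm1}$.

The entry $(a,b)$ of $N\,\mathrm{diag}(1,t)\,M_3$ vanishes precisely for
$$
t=-\frac{N_{a0}}{N_{a1}}\cdot\frac{(M_3)_{0b}}{(M_3)_{1b}}.
$$
These four values are distinct by the choice of $s$. So we can make any one entry vanish while the others remain nonzero. Scaling rows and columns sets the other three entries to any nonzero values. Thus three edges realize every matrix with exactly one zero.

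Such segments can be concatenated by multiplying the two scalings at their common vertex. An invertible matrix without zeros is the product of a lower and an upper triangular matrix, each with exactly one zero. It therefore needs six edges.

For any invertible $A$, let $C=\left(\begin{smallmatrix}1&s\\s&1\end{smallmatrix}\right)$. Each entry of $AC^{-1}$ vanishes for at most one $s\in\{2,\dots,6\}$. Hence, for some $s$, neither factor of $A=(AC^{-1})C$ has a zero, and twelve edges suffice.

Every matrix can be written as $ADA'$ with $A,A'$ invertible and $D$ diagonal, so $24$ edges suffice in general. For $j>25$, set the remaining $D_i$ to the identity and absorb the invertible remaining product into the target. ∎

### 4.2 Junctions

Consider a junction with corner states $x_1,x_2,x_3$. For a single vertex, these are the same variable. Let $f_i(x_i,a_i)$ be the potential between corner $i$ and the adjacent path vertex, where $a_i\in\{0,1\}$. By the choice of states, the positive function $r_i(x_i)=f_i(x_i,1)/f_i(x_i,0)$ is nonconstant.

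Let $\nu$ be the distribution on the states of the junction that is proportional to the product of its vertex weights, its internal potentials, and $\prod_if_i(x_i,0)$. Let $\nu_0$ be the normalizing constant. Summing out the junction gives the tensor
$$
\tau(a_1,a_2,a_3)=\nu_0\,\mathbb E_\nu\big[r_1^{a_1}r_2^{a_2}r_3^{a_3}\big].
$$

**Lemma 10.** There are bounded positive integer weights at the junction for which $\mathrm{Cov}_\nu(r_1,r_2)\ne0$ and $\mathrm{Cov}_\nu(r_1,r_3)\ne0$.

*Proof.* After multiplication by $\nu_0^2$, both covariances are polynomials of bounded degree in the weights. It suffices to show that neither is identically zero, since their product is then nonzero somewhere on a bounded positive integer grid. By symmetry, consider the first.

For a single vertex, put all weight on two states on which both $r_1$ and $r_2$ differ.

For a triangle, fix $x_3$. Restrict $x_1$ to two states on which $r_1$ differs and whose rows in the potential between corners $1$ and $2$ are not proportional. Restrict $x_2$ to two states on which both $r_2$ and the ratio of these rows differ. The two binary variables are now dependent, so the covariance is nonzero. All these choices exist by Observation 8. ∎

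*Proof of Theorem 5.* Fix the weights of Lemma 10 at each junction, and let
$$
p(y)=\sum_a\tau(a)\,y_1^{a_1}y_2^{a_2}y_3^{a_3}=\nu_0\,\mathbb E_\nu\prod_i(1+y_ir_i),\qquad y^*=(-1/\mathbb E_\nu r_1,\,0,\,0).
$$
Then $p(y^*)=0$. The partial derivatives at $y^*$ are
$$
\gamma_1=\nu_0\,\mathbb E_\nu r_1,\qquad \gamma_i=-\nu_0\,\mathrm{Cov}_\nu(r_1,r_i)/\mathbb E_\nu r_1\quad(i=2,3),
$$
and none of them vanishes. For a parameter $\varepsilon$, attach to leg $i$ the matrix
$$
N_i=\begin{pmatrix}1&y_i^*\\0&\varepsilon/\gamma_i\end{pmatrix}.
$$
The transformed tensor $\sum_a\tau(a)\prod_iN_i(\sigma_i,a_i)$ equals $0$ for $\sigma=000$. It equals $\varepsilon$ if $\sigma$ has exactly one $1$. Otherwise, it is a constant multiple of $\varepsilon^2$ or $\varepsilon^3$.

Let $e$ be an edge of $K$ whose two ends carry the matrices $N$ and $N'$. By Lemma 9, we can make its path contribute $N^{\mathsf T}A_eN'$. The total weight of $F$ is then a polynomial in $\varepsilon$ of degree at most $3n$. Its coefficient at $\varepsilon^{|V(K)|}$ is $\mathrm{Ma}(K,A)$. We recover this coefficient by interpolation at $\varepsilon=1,\dots,3n+1$. The advice consists of $F$, the chosen states, and the junction weights. All numbers have polynomially many bits. ∎

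## 5 Layouts in graphs of large treewidth

Here, we prove Theorem 6. We first divide the graph into connected *clusters*, within which edges can cross. We then show that these local crossings suffice to embed $H$. Throughout, $k$ is sufficiently large.

By (F1), we may assume that $G$ is connected and subcubic, has $n\le k^5$ vertices, and has treewidth $k/\mathrm{polylog}\,k$. Fix a set $T$ as in (F3), and put
$$
\lambda=\lceil\log4n\rceil,\qquad\alpha=\frac1{8\lambda},\qquad L=\lambda^{21},\qquad\Delta=\lambda^{a_0},\qquad D=\Delta L.
$$
The constant $a_0$ is chosen in Lemma 12. Since $\lambda=\Theta(\log k)$, we have $100D\le|T|\le2^\lambda$.

### 5.1 Clusters

Let $b(S)=|\partial S|+|S\cap T|$. This function is positive on nonempty sets and additive over the components of $G[S]$. It also satisfies
$$
b(S\setminus S')+b(S'\setminus S)\le b(S)+b(S'). \tag{3}
$$
Among all partitions of $V(G)$ into sets with $b(C)\le D$, choose one that minimizes $\sum_Cb(C)^{1+1/\lambda}$. Its parts are the *clusters*.

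A cluster $C$ has $b(C)$ *stubs*: one at the inner end of each edge of $\partial C$, and one at each vertex of $C\cap T$. The two stubs of an edge are *partners*. For a union $S$ of clusters, $\mathrm{vol}(S)$ is its number of stubs.

**Lemma 11.**

(a) A union $S$ of clusters with $b(S)\le D$ satisfies $\mathrm{vol}(S)\le2b(S)$.

(b) If a cluster is divided into two parts with $x\le x'$ stubs, then at least $\alpha x$ edges join the parts. In particular, clusters are connected.

*Proof.* For (a), merging $S$ into one cluster cannot decrease the objective. Hence, $\mathrm{vol}(S)\le b(S)^{1+1/\lambda}\le2b(S)$.

For (b), suppose that only $e<\alpha x$ edges join the parts, and let $\beta=x+x'$. The parts have $b$-values $x+e\le3\beta/4$ and $x'+e\le\beta$. Since $(3/4)^{1/\lambda}\le1-2\alpha$, together they would contribute at most
$$
\beta^{1/\lambda}\big((1-2\alpha)(x+e)+x'+e\big)<\beta^{1+1/\lambda}.
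$$
This contradicts minimality. Connectivity follows because each component has a stub. ∎

A cluster with at least $\Delta$ stubs is *large*. Applying Lemma 1 to a spanning tree, we divide it into at most $L$ connected *cells*, each with between $\Delta$ and $4\Delta$ stubs. Every other cluster forms a single cell. In the *cell graph* $\Gamma$, two cells are adjacent if an edge of $G$ joins them or if they belong to the same cluster.

**Lemma 12.** The following holds for sufficiently large $a_0$. Let $C$ be a large cluster, let $Y\subseteq C$ have at most $3L$ vertices, and let $g=\lambda L$. Then $G[C]$ has a model of the $g\times g$ grid in which the first $3L$ branch sets of the first column cover $Y$. Moreover, vertices of $Y$ in the same branch set belong to the same cell.

*Proof.* Put $y=3L$ and $\theta=10y/\alpha$, and assume $\Delta>\theta$.

*Main components.* Let $R\subseteq C$ with $|R|\le y$. By Lemma 11(b), the set $R$ and the components of $G[C\setminus R]$ with at most half of the stubs together carry at most $4y+3y/\alpha$ stubs. Hence, one component $M(R)$ carries more than half, and
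$$
b(C\setminus M(R))\le7y+3y/\alpha\le\theta. \tag{4}
$$
In particular, every cell of $C$ meets $M(R)$.

*Pieces.* Partition $C$ into as few connected *pieces* as possible, subject to $b\le\theta$ for each piece. We claim that a set $S\subseteq C$ with $b(S)\le\theta$ contains at most $2\theta$ whole pieces.

As long as some piece $Q$ meets $S$ and has $b(Q\setminus S)>\theta$, replace $S$ by $S\setminus Q$. By (3), this decreases $b(S)$, and no whole piece is lost. Afterwards, replace the pieces meeting $S$ by the components of $G[S]$ and the components of their remainders $Q\setminus S$. All new pieces have $b\le\theta$. There are at most $\theta$ of the first kind. There are also at most $\theta$ of the second kind, since each is incident with an edge of $\partial S$. Minimality proves the claim.

*A grid.* Contract the pieces in $G[C]$, and let $w$ be the resulting treewidth. A balanced separator from (F3), together with Lemma 11(b), gives
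$$
\Delta\le b(C)\le(w+1)\,\theta\,(1+1/\alpha).
$$
Let $g_1=2\theta+(y+1)(g+2y)$. By (F2), for large $a_0$, there is a grid model of side $(y+1)g_1$ whose branch sets are unions of pieces. By the claim and (4), any union of $g_1$ branch sets meets $M(R)$ for every $R$ with $|R|\le y$.

*Roots.* If $Y$ is empty, we are done. Otherwise, let $R_0$ be a smallest set with $M(R_0)\cap Y=\emptyset$. Then $1\le|R_0|\le|Y|$. One of the $y+1$ diagonal subgrids of side $g_1$ avoids $R_0$. It is connected and meets $M(R_0)$, so it lies inside $M(R_0)$.

We apply (F4) to this subgrid in $G[M(R_0)\cup R_0]$. Suppose that a separation $(V_1,V_2)$ has $R_0\subseteq V_1$, has a row inside $V_2$, and has a separator $R=V_1\cap V_2$ smaller than $R_0$. Then $V_2\setminus V_1$ is a union of components of $G[C\setminus R]$. The row meets $M(R)$, so $M(R)\subseteq V_2\setminus V_1\subseteq M(R_0)$. This contradicts the choice of $R_0$. Hence, (F4) gives a grid model rooted at $R_0$.

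Finally, from each vertex of $Y$, follow a path inside its cell toward $M(R_0)$, and stop at the first vertex of $R_0$. These paths avoid $M(R_0)$. In each cell, take a spanning forest of their union with one vertex of $R_0$ per tree. Adding each tree to the branch set of its root completes the model. ∎

**Lemma 13.** If a cubic graph $H$ is a minor of $\Gamma$, then an $X$-layout of $H$ is a minor of $G$.

*Proof.* Let $H'\subseteq\Gamma$ be a subdivision of $H$. For each edge of $H'$ between different clusters, select a corresponding edge of $G$. Contract each cluster that is not large.

In a large cluster, the selected edges have at most $3L$ ends. Apply Lemma 12 to these ends and contract the branch sets. Call a grid vertex a *root* if it is incident with a selected edge. All selected edges at a root belong to the same cell.

We now draw the part of $H'$ in this cluster. If a cell has two or three selected edges at one root, place it at that root. Place all other cells of $H'$ in the interior of the grid. We need a curve from each cell to each of its remaining roots, and a curve for each edge of $H'$ inside the cluster. Every root is an end of at most one curve.

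Give each root one row, in the order of the roots. Give each interior cell three consecutive rows, joined at their left ends. Give each curve a column. A curve runs along a private row to its column, along that column, and back along the private row of its other end. In this drawing of side $O(L)$, curves intersect only in perpendicular crossings, apart from common ends.

Magnify the drawing by a constant depending on $X$, so that a model of the plane graph $X$ fits into a private square around each crossing. Join the roots to their magnified rows by nested staircase paths. The result has side $O(L)\le g$. Doing this in every large cluster gives the required minor. ∎

It remains to show that $\Gamma$ contains every cubic graph with $|T|/\lambda^{O(1)}$ vertices as a minor.

### 5.2 Hubs and short walks

A set $U$ of clusters is a *$\phi$-expander* if every division of $U$ into two sets of clusters is crossed by at least $\phi$ times the smaller volume many edges. Fix a maximal family of disjoint $\frac1{16\lambda}$-expanders of volume at least $D$, called *hubs*.

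**Lemma 14.** Every union $S$ of clusters outside the hubs satisfies $|\partial S|\ge\mathrm{vol}(S)/8$. In particular, there is a hub.

*Proof.* Split $S$ along cuts violating the expansion condition until all parts $S_i$ are $\frac1{16\lambda}$-expanders. A stub is on the smaller side at most $\lambda$ times, so at most $\mathrm{vol}(S)/16$ edges are cut.

By maximality, $\mathrm{vol}(S_i)<D$. Hence, (F3) gives $b(S_i)\le2|\partial S_i|$, and Lemma 11(a) gives $\mathrm{vol}(S_i)\le4|\partial S_i|$. Summing over $i$ yields $\mathrm{vol}(S)\le4|\partial S|+\mathrm{vol}(S)/2$. ∎

A *walk* is a sequence of stubs in which consecutive stubs are partners or belong to the same cluster. Its *length* is its number of terms. The cells met by a walk form a connected set in $\Gamma$.

**Lemma 15.**

(a) Let $U$ be a $\phi$-expander. For stubs $s,s'$ of $U$, there are random walks $W(s,s')$ from $s$ to $s'$ inside $U$, of length at most $\ell_\phi=O(\lambda/\phi^2)$, with the following property. If $z$ is a uniform stub of $U$, then $\sum_s\Pr[x\in W(s,z)]\le\ell_\phi$ for every stub $x$.

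(b) For each cluster $C$, there is a random walk $Q(C)$ from $C$ to a hub, of length $O(\lambda)$, such that $\sum_C\mathrm{vol}(C)\Pr[x\in Q(C)]=O(\lambda)$ for every stub $x$. If $C$ belongs to a hub, then $Q(C)$ is a single stub of $C$.

*Proof.* In one step, move to a uniform stub of the current cluster and then, with probability $1/2$, to its partner if it has one. In (a), ignore partners outside $U$. Both moves preserve the counting measure on stubs. The induced chain on clusters is lazy and reversible with respect to volume, and the total volume is at most $2^\lambda$.

In (a), its conductance is at least $\phi/2$. Take $O(\lambda/\phi^2)$ steps from $s$ and then move to a uniform stub of the current cluster. By (F7), each $s'$ is the endpoint with probability at least $1/(2\,\mathrm{vol}(U))$. Let $W(s,s')$ be this walk conditioned on ending at $s'$. The law of $W(s,z)$ is then at most twice the unconditioned law.

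In (b), start at a uniform stub of $C$ and stop at the first stub of a hub. By Lemma 14 and (F7), the walk survives $t$ steps with probability at most $2^{\lambda/2}e^{-t/512}$. Condition on stopping within $512\lambda$ steps, which at most doubles probabilities.

In both cases, the unconditioned walk started from the counting measure puts mass at most one on $x$ at each position. The bounds follow. ∎

Let $\ell=\Theta(\lambda^3)$ be an integer that bounds all quantities in Lemma 15 for the hubs and for the walks $Q(C)$.

### 5.3 Sampling disjoint links

Put $B=1000\lambda\ell$, and let $r=\Theta(\lambda^2)$ exceed the number of bisections in (F5) for $t\le n$.

An *arm* from a cluster $C$ is generated as follows. Draw $Q(C)$, ending at a stub $s$ of a hub $U$. Draw $B$ independent uniform stubs $a_1,\dots,a_B$ of $U$, called *tips*, and add the walks $W(s,a_j)$. We say that the arm *ends in* $U$.

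We define a measure $\mu$ on *links* as the weighted sum of the following distributions.

- For each edge between clusters and each *color* in $\{0,\dots,r-1\}$, take the two stubs of the edge and independent arms from its two clusters. This distribution has weight $1/r$.
- For each vertex of $T$, take one arm from its cluster. These are the *terminal links*. This distribution has weight $1/(100r)$.

The cells of a link are connected in $\Gamma$, and a link contains at most $5B\ell$ stubs. The arms from $C$ have total measure at most $\mathrm{vol}(C)$. By Lemma 15, the links containing a given stub therefore have measure at most $1+\ell+B\ell^2\le3B\ell^2$. Consequently, the links sharing a cell with a given link have measure at most
$$
\kappa=60\Delta B^2\ell^3.
$$

For a nonempty proper subset $A$ of the hubs, let $w(A)$ be the measure of the colored links with exactly one arm ending in $A$. This is the cut function of a weighted graph on the hubs. Let $p_C$ be the probability that $Q(C)$ ends in $A$, and let $\pi(A)=\sum_C|C\cap T|\,p_C$.

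**Lemma 16.** We have $w(A)\ge D/8$ and $\min(\pi(A),|T|-\pi(A))\le4w(A)$.

*Proof.* An edge between $C$ and $C'$ contributes $p_C(1-p_{C'})+p_{C'}(1-p_C)$ to $w(A)$. This is at least $\min(p_C,1-p_C)$, and it is at least $1/2$ if $p_C\ge1/2>p_{C'}$. Let $S$ be the union of the clusters with $p_C\ge1/2$. Then $|\partial S|\le2w(A)$.

Both $S$ and its complement contain a hub. By Lemma 11(a), both have $b\ge D/2$. By (F3), one of them has $b\le2|\partial S|$. This proves the first inequality.

For the second, (F3) gives $|C\cap T|\le|\partial C|$ for every cluster. Hence,
$$
\big|\pi(A)-|S\cap T|\big|\le\sum_C|\partial C|\min(p_C,1-p_C)\le2w(A).
$$
Now apply (F3) to $S$. ∎

Let $|\mu|$ be the total mass of $\mu$, which is at least $D/r$. Draw $N=\lfloor|\mu|/(100\kappa)\rfloor$ independent links from $\mu/|\mu|$, and put $\rho=N/|\mu|$. Then
$$
\frac1{200\kappa}\le\rho\le\frac1{100\kappa},\qquad\frac{\rho D}r=\Omega\Big(\frac L{rB^2\ell^3}\Big)=\Omega(\lambda^2). \tag{5}
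$$
*Accept* a link if it shares no cell with any link drawn earlier. The accepted links form the edges of a multigraph $\mathcal M$ on the hubs, in which terminal links are loops. A *probe* of an arm ending in $U$ is a walk $W(a,z)$, where $a$ is uniform among its $B$ tips and $z$ is a uniform stub of $U$.

**Lemma 17.** With positive probability, all of the following hold.

(a) At least $\rho|T|/(400r)$ terminal links are accepted.

(b) Every cut of $\mathcal M$ contains edges of every color. For each color, their number is at least the smaller of the numbers of terminal links on the two sides.

(c) A probe of any drawn arm meets a cell of another drawn link with probability at most $1/4$.

(d) For each cell, the probabilities that a probe meets it, summed over all drawn arms, total at most $10\lambda/B$.

*Proof.* We first show that, for any family $\mathcal K$ of links of measure $u$,
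$$
\Pr[\text{fewer than }\rho u/4\text{ links of }\mathcal K\text{ are accepted}]\le2e^{-\rho u/16}. \tag{6}
$$
For each draw, consider the measure of the links in $\mathcal K$ that share a cell with it. These variables are independent and lie in $[0,\kappa]$. Sharing a cell is symmetric, so their sum has expectation at most $\rho\kappa u\le u/100$. By (1), the sum reaches $u/2$ with probability at most $2^{-u/(2\kappa)}$.

While the partial sum is below $u/2$, the next draw is an accepted member of $\mathcal K$ with conditional probability at least $u/(2|\mu|)$. Comparison with a binomial variable of mean $\rho u/2$ gives (6).

Applying (6) to the terminal links proves (a) with probability $1-o(1)$.

For (b), fix $A$ and apply (6) to the crossing links of each color, which have measure $w(A)/r$. By Lemma 16, the expected number of terminal links drawn on one of the two sides is at most $\rho w(A)/(25r)$. By (1), their number reaches $\rho w(A)/(4r)$ with probability at most $2^{-\rho w(A)/(4r)}$. Thus (b) fails for $A$ with probability at most $(2r+1)e^{-\rho w(A)/(16r)}$.

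By Lemma 16, each cut has weight in $[jD/8,(j+1)D/8)$ for some $j\ge1$. By (F6), there are at most $n^{2j+2}$ such cuts. By (5), each fails with probability $e^{-\Omega(j\lambda^2)}$. The sum over $j$ is $o(1)$.

Next, with probability $1-o(1)$, every hub $U$ satisfies two bounds:

1. The drawn links contain at most $\mathrm{vol}(U)/(32\Delta\ell)$ stubs of $U$.
2. At most $6\rho\ell\,\mathrm{vol}(U)$ drawn arms end in $U$.

Both follow from (1) and $\mathrm{vol}(U)\ge D$. The respective expectations are at most $3\rho B\ell^2\,\mathrm{vol}(U)$ and $\rho\ell\,\mathrm{vol}(U)$, and one link contributes at most $5B\ell$ and $2$.

For (c), condition on the hub $U$ of the arm and on all other links, and assume that these links satisfy the first bound. Their cells contain at most $\mathrm{vol}(U)/(8\ell)$ stubs of $U$. By Lemma 15(a), a walk between two uniform stubs meets these cells with probability at most $1/8$. The tips are independent and uniform. By Hoeffding's inequality, the average over the tips exceeds $1/4$ with probability at most $e^{-B/32}$.

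For (d), condition on the hubs of all arms, and assume the second bound. Fix a cell in a hub $U$. For each tip $a$ in $U$, consider the probability that $W(a,z)$ meets this cell. These are independent variables in $[0,1]$, each of mean at most $4\Delta\ell/\mathrm{vol}(U)$. Their sum has mean at most $24\rho\Delta B\ell^2\le1$, so it exceeds $10\lambda$ with probability at most $2^{-10\lambda}$.

Union bounds over the $O(n)$ arms and cells finish the proof. ∎

### 5.4 Proof of Theorem 6

Fix an outcome as in Lemma 17. Let $\Lambda$ be the line graph of $\mathcal M$. That is, two accepted links are adjacent in $\Lambda$ if they have arms ending in a common hub.

**Lemma 18.** Every subcubic subgraph $J$ of $\Lambda$ is a minor of $\Gamma$.

*Proof.* The accepted links occupy disjoint connected sets of cells. For each edge of $J$, fix arms of its two links that end in a common hub. Draw a probe of each, using the same endpoint $z$. Condition on each probe avoiding the cells of all links other than its own. By Lemma 17(c), this event has probability at least $1/2$.

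We obtain a random connected set of at most $2\ell$ cells that meets the two links and no other link. Each arm is used at most three times. By Lemma 17(d), each cell is therefore used with total probability at most $60\lambda/B\le1/(16\ell)$. Lemma 2 makes these sets disjoint, and they provide the edges of the minor. ∎

**Lemma 19.** For some constant $c$, every cubic graph $H$ with at most $|T|/\lambda^c$ vertices is a minor of $\Lambda$.

*Proof.* Discard at most one terminal link so that their number $t$ is even. By Lemma 17(a), $t\ge|T|/\lambda^{O(1)}$.

Consider a bisection of the terminal links. Within any set of hubs, the excess of one half over the other is at most the number of terminal links on either side of the cut. By Lemma 17(b) and integral max-flow, the two halves can thus be matched by edge-disjoint paths of $\mathcal M$ in any one color. Paths between links at the same hub may be empty.

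Play the game of (F5), using color $i$ in round $i$, and add arbitrary rounds until there are $r-1$. We obtain an $(r-1)$-regular multigraph $\mathcal E$ on the terminal links whose edges correspond to edge-disjoint paths of $\mathcal M$. These paths avoid color $0$.

Regard the vertices of $\mathcal E$ as clusters and its half-edges as stubs. Then $\mathcal E$ is a $\frac1{2r}$-expander of volume at most $Nr\le2^\lambda$. The proof of Lemma 15(a) applies to it with a bound $\ell'=O(\lambda^5)$. Put $B'=48\ell'^2$.

The links of color $0$ and the terminal links induce a connected subgraph of $\Lambda$. In a depth-first search tree, the children of a vertex are pairwise nonadjacent. Since line graphs are claw-free, there are at most two of them. By Lemma 1, this subgraph has at least $t/(4B')$ disjoint connected parts, each containing at least $B'$ terminal links. For sufficiently large $c$, we can assign a separate part to each vertex of $H$.

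For each edge of $H$, draw uniform half-edges $s$ and $s'$ of $\mathcal E$ at the terminal links of its two parts, and a uniform half-edge $z$ of $\mathcal E$. The walks $W(s,z)$ and $W(s',z)$ traverse at most $2\ell'$ edges. By Lemma 15(a), each edge of $\mathcal E$ is used with total probability at most $3\ell'/B'=1/(16\ell')$.

By Lemma 2, these edge sets can be chosen disjoint. They lift to edge-disjoint walks in $\mathcal M$ that use no link of any part. In $\Lambda$, these walks provide disjoint connections between the required parts, and an empty walk corresponds to a direct adjacency. ∎

By Lemma 19, $\Lambda$ contains a subdivision of $H$. By Lemma 18, $H$ is a minor of $\Gamma$. By Lemma 13, an $X$-layout of $H$ is a minor of $G$. Since $|T|/\lambda^c=k/\mathrm{polylog}\,k$, this proves Theorem 6. ∎

## 6 Conclusion

We showed that every strictly positive pairwise Markov network of bounded degree encodes counting problems whose size is almost linear in its treewidth, with the instance supplied entirely through soft evidence. Under the non-uniform exponential-time hypothesis, no choice of parameters and no amount of compilation improves the exponent of the junction-tree algorithm by more than a polylogarithmic factor on such networks with fixed alphabets. Our reduction is non-uniform, and the power of the logarithm depends on the maximum degree. We leave open whether the result extends to factors of higher arity, and to queries that only observe a subset of the variables.
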